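# Multiplier Growth in Restarted DCA for the Trust-Region Subproblem: A Sharp Restart Inequality and Logarithmic Correction Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-convex algorithm (DCA) for the trust-region subproblem leaves a nonglobal stationary point by restarting along a direction of negative curvature. We ask how much such a restart raises the Lagrange multiplier at the end of the next DCA run. We prove that a restart along any chord of curvature $-K$ raises it by at least $K/9$, whatever the dimension, the spectrum, or the length of the chord. If the DC parameter is at least $5\|A\|_2$, the gain is at least $K/3$, and this constant is optimal. Directions that capture a fixed fraction of the negative curvature therefore reach spectral accuracy $\delta$ in $O(\log(1/\delta))$ restarts. The inequality extends to approximate stationary points. As a consequence, the certificate-coupled DCA of Nguyen makes $O(1)$ corrections per accuracy stage, where the previous bound was $O(\delta^{-2})$. In contrast, its $O(\delta^{-3})$ bound on DCA steps is attained.

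**Keywords.** difference-of-convex algorithm, trust-region subproblem, projected gradient, restart, Lagrange multiplier

**MSC codes.** 90C20, 90C26, 65K05

## 1. Introduction

The trust-region subproblem (TRS) asks for the minimum of $q(x)=\frac12x^\top Ax+b^\top x$ on a Euclidean ball. A stationary point with multiplier $\lambda$ is a global solution exactly when $A+\lambda I\succeq0$. Pham Dinh and Le Thi [8] run DCA to a stationary point and, if this condition fails, restart from a lower point obtained from a direction of negative curvature. Nguyen [7] makes such corrections at approximate stationary points, using Ritz vectors from one retained Krylov subspace.

Both analyses measure a restart by the decrease in $q$, which can be tiny. What must change before the method can stop, however, is the multiplier. We show that the DCA run following a restart converts the curvature of the restart direction into a proportional increase of the multiplier.

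**Contributions.** First, we prove a restart inequality. Suppose that DCA is restarted from a stationary point $\bar x$ along a chord on which $A+\lambda(\bar x)I$ has Rayleigh quotient $-K<0$. If the new run converges to $x'$, then
$$\lambda(x')-\lambda(\bar x)\ge K/9 .$$
The limit may be a saddle point, and the hard case is allowed. Theorem 3.2 also covers interior points and nonzero residuals.

Second, we determine the best constant when the DC parameter is at least $5\|A\|_2$. It equals $1/3$.

Third, we show that $O(\log(1/\delta))$ restarts give $A+\lambda I\succeq-\delta I$ if each restart captures a fixed fraction of the most negative curvature. This order is optimal for such restarts.

Finally, we analyze the method of [7] without modification. Its number of corrections per stage is bounded independently of the tolerance and the dimension. Its number of DCA steps in a stage of tolerance $\delta$ can nevertheless be of order $\delta^{-3}$.

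### 1.1. Relation to prior work

The classical bound is $2\ell+2$ restarts, where $\ell$ is the number of distinct negative eigenvalues of $A$ [8]; see also Lucidi, Palagi, and Roma [6]. It counts stationary values and can grow linearly with the dimension. The dimension-free bounds of [7] are $O(\delta^{-3})$ corrections from an arbitrary point and $O(\delta^{-2})$ in a warm-started stage.

Other work avoids restarts through initialization. Beck and Vaisbourd [1] combine a run from the origin with a random run. Carmon and Duchi [3] prove global convergence from suitable initial points, and Song, Xia, and Zheng [9] use an equivalent reformulation. The analyses in [1, 3] use a sign invariant attached to an exact lowest eigenvector. If that eigenvector is known and is not orthogonal to $b$, the invariant shows that one reflection suffices. We allow arbitrary restart directions and runs stopped at a finite tolerance.

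Three ingredients below are classical. They are the identity comparing two stationary values [4], the use of slack coordinates, and the monotonicity of Rayleigh quotients in the power method, on which Lemma 3.1 is modeled. Slow examples for DCA on general nonquadratic functions appear in [5]. Our results concern the dynamics of DCA and do not improve the matrix-vector complexity of Krylov solvers [2].

## 2. Problem Setup and Restart Geometry

We follow the notation of [7]. Let $A=A^\top\in\mathbb R^{n\times n}$ with $\|A\|_2\le M$, and let $q^\star$ be the minimum of $q$ on $B_r=\{x:\|x\|\le r\}$. Put $g(x)=Ax+b$ and $\bar L=2M+\|b\|/r$.

Set $\lambda(x)=\max\{0,-x^\top g(x)/r^2\}$ on the sphere and $\lambda(x)=0$ in the interior. Define
$$e(x)=g(x)+\lambda(x)x,\qquad S(x)=\|e(x)\|,\qquad B(x)=A+\lambda(x)I .$$
The *slack* is $\sigma(x)=r^2-\|x\|^2$, and the *defect* is $\chi(x)=-\lambda_{\min}(B(x))\le M$. By [7, Sections 3 and 6],
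$$\lambda(x)\le\bar L,\qquad \|B(x)\|_2\le\bar L,\qquad q(x)-q^\star\le2rS(x)+2r^2\chi(x)_+ .\tag{2.1}$$

A parameter $\rho>0$ is *admissible* if $\rho\ge\lambda_{\max}(A)$. A *DCA sequence* starts in $B_r$ and satisfies $x_{k+1}=D_\rho(x_k)$, where $\rho$ is admissible and $D_\rho(x)$ is the projection of $x-g(x)/\rho$ onto $B_r$. Along such a sequence $q$ does not increase, $S(x_k)\to0$, and all cluster points are stationary [7, 8]. An *endpoint* of the sequence is one of its terms or cluster points.

### 2.1. Multipliers and chord curvature

Throughout, $\bar x\in B_r$ is the point being left and $x'\in B_r$ is the point reached. We write $\lambda,e,B$ for the values at $\bar x$, and $\lambda',e'$ for those at $x'$. Put $\Lambda=\lambda'-\lambda$ and
$$E(x)=q(\bar x)-q(x),\qquad d(x)^2=\|x-\bar x\|^2+\sigma(\bar x),\qquad K(x)=\frac{2E(x)}{d(x)^2}.$$
If $\bar x$ is stationary and $\bar x,x$ lie on the sphere, then $-K(x)$ is the Rayleigh quotient of $B$ at the chord $x-\bar x$.

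**Lemma 2.1 (Two-point identity).** *With $c=x'-\bar x$,*
$$E(x')=\frac\Lambda4\bigl(\|c\|^2+\sigma(\bar x)+\sigma(x')\bigr)-\frac12(e+e')^\top c .\tag{2.2}$$
*If $E(x')\ge0$ and $S(\bar x),S(x')\le\tau$, then $\Lambda\ge-\sqrt{6\bar L\tau/r}$.*

*Proof.* Since $q$ is quadratic,
$$2E(x')=-(g(\bar x)+g(x'))^\top c=(\lambda\bar x+\lambda'x'-e-e')^\top c .$$
Substitute $2x'^\top c=\|c\|^2+\sigma(\bar x)-\sigma(x')$ and $\bar x^\top c=x'^\top c-\|c\|^2$. The relations $\lambda\sigma(\bar x)=\lambda'\sigma(x')=0$ then give (2.2).

For the second claim, suppose $\Lambda<0$. Then $\|\bar x\|=r$ and $|\Lambda|\le\bar L$, and (2.2) gives $|\Lambda|\|c\|\le4\tau$. From $\Lambda\bar x=e'-e-B(x')c$ we get $|\Lambda|r\le\bar L\|c\|+2\tau$. Multiplying by $|\Lambda|$ yields $\Lambda^2r\le6\bar L\tau$. ∎

### 2.2. The certificate-coupled method

Stage $m$ of the method in [7] has tolerance $\delta=\delta_m=\delta_0\beta^m$, where $0<\beta<1$. It uses a parameter $\rho_m\ge\rho_{\min}>0$ and the constants
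$$\alpha_\delta=\min\Bigl\{\frac1{16},\frac{3\delta}{128\bar L}\Bigr\},\qquad \tau_\delta=\frac{\delta\alpha_\delta r}{9}\le\frac{\delta^2r}{384\bar L}.\tag{2.3}$$
Starting from the previous output, DCA runs until $S\le\tau_\delta$. The point $\bar x$ reached is called a *lock*.

At a lock, a Lanczos process either ends the stage with output $\bar x$ or returns a unit vector $v$ with
$$\kappa:=-v^\top Bv\ge3\delta/4 .$$
In the second case DCA resumes from a *correction* $\bar x+u$ on the sphere. By [7, Appendix B], $\|u\|^2\ge\sigma(\bar x)$, and one of the following holds:
$$\begin{aligned}&\|u\|\ge\alpha_\delta r&&\text{and}\quad u^\top Bu=-\kappa\|u\|^2,\\ &\|u\|\ge3\alpha_\delta r&&\text{and}\quad u^\top Bu\le-\tfrac{16}{27}\kappa\|u\|^2.\end{aligned}\tag{2.4}$$
The second line is Case III there, whose length estimate is $\frac{32}{9}\alpha_\delta r(1-\alpha_\delta^2)$. Its curvature estimate holds with our $\kappa$, because the tilt of $v$ changes the quadratic form by at most $\frac{17}{128}\cdot\frac{3\delta}4\le\frac{17}{128}\kappa$.

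On an event $\Omega_\infty$ of prescribed probability at least $1-p$, every $\rho_m$ is admissible and the output of every stage $m$ has $\chi<\delta_m$ [7, Section 7]. We use no other property of the Lanczos process.

## 3. Multiplier Growth after a Restart

We first move $\bar x$ and $x'$ to the sphere. Pad $A$, $b$, and all iterates with two zero coordinates, and replace the two reference points by
$$(\bar x,\sqrt{\sigma(\bar x)},0)\qquad\text{and}\qquad(x',0,\sqrt{\sigma(x')}).$$
The padded iterates form a DCA sequence, and objective values are unchanged. Interior points have multiplier zero, so the equations $g(\bar x)+\lambda\bar x=e$ and $g(x')+\lambda'x'=e'$ remain valid with the same $\lambda,\lambda'$. The quantity $d(x_k)$ is now the Euclidean distance from $x_k$ to the lifted $\bar x$. From here on, $c$ is the difference of the lifted points.

### 3.1. A one-step identity

Assume $\|e\|,\|e'\|\le\tau$, and put
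$$C=\rho I-A\succeq0,\qquad \nu=\rho+\lambda,\qquad \nu'=\rho+\lambda' .$$
A step $y=D_\rho(x)$ satisfies $\omega y=Cx-b$, where $\omega=\rho+\mu$, $\mu\ge0$, and $\mu\sigma(y)=0$. Write
$$u=x-\bar x,\quad w=y-\bar x,\quad s=\|u\|,\quad t=\|w\|,\quad \zeta=\frac{\omega-\nu}{s},\quad Z=2\omega(st-u^\top w)\ge0 .$$
Direct substitution gives
$$Cu=\omega w+(\omega-\nu)\bar x+e,\qquad Cc=\nu'c+\Lambda\bar x+e-e',\tag{3.1}$$
$$2\bar x^\top u=-s^2-\sigma(x),\qquad 2E(x)=u^\top Cu-\nu s^2-\lambda\sigma(x)-2e^\top u .\tag{3.2}$$
The relations (3.2) also hold for $(y,w,t)$. Note that $\zeta>0$ forces $\mu>0$, and hence $\sigma(y)=0$.

**Lemma 3.1 (Chord relations).** *Let $0<s<h\le t$ and $\Xi=1/s-1/h$.*

*(a) We have*
$$2E(x)=\omega s(t-s)+\tfrac12(\omega-\nu)s^2-\tfrac12Z-\tfrac12(\mu+\lambda)\sigma(x)-e^\top u .$$

*(b) We have*
$$\frac{2E(y)}{h^2}-K(x)\ge\frac{Z+\mu\sigma(x)}{s^2}-\zeta(h-s)-\frac{2\tau t}{h}\,\Xi .$$
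*If $t\ge2h$, the term containing $\zeta$ may be omitted.*

*(c) Suppose $\|c\|=1$, $h<1$, and $\sigma(y)=0$. Set*
$$\alpha=\frac{h(1-h)}{s(1-s)},\qquad\gamma=\frac{h(h-s)}{1-s},\qquad z=w-\alpha u-\gamma c,$$
$$G=z^\top Cz+\alpha^2(Z+\mu\sigma(x))+2\gamma(\alpha\omega-\nu')(t-c^\top w).$$
*Then*
$$\begin{aligned}2E(y)-2\alpha^2E(x)={}&G+\alpha\omega(t-h)^2+\nu(t-h)\bigl[(\alpha-1)(t+h)+2\gamma\bigr]\\&+\Lambda\gamma(2t-t^2-\gamma/2)+R,\end{aligned}$$
*where $|R|\le2\tau\bigl(|\alpha-1|t+\alpha\gamma+\gamma(2t+\gamma)\bigr)$. Moreover,*
$$2\gamma(2h-h^2-\gamma/2)=h^2(3-2h)-\alpha^2s^2(3-2s).\tag{3.3}$$

*Proof.* For (a), insert (3.1) into (3.2).

Now let $\alpha,\gamma$ be arbitrary, with $\gamma=0$ or $\|c\|=1$, and define $z$ and $G$ as in (c). Symmetry of $C$ gives
$$w^\top Cw-\alpha^2u^\top Cu=z^\top Cz+2\alpha z^\top Cu+\gamma(2w-\gamma c)^\top Cc .$$
Insert (3.1), and evaluate the inner products with $\bar x$ by (3.2) and $2\bar x^\top c=-\|c\|^2$. Collecting terms yields
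$$\begin{aligned}2E(y)-2\alpha^2E(x)={}&G+\alpha\omega P+\nu Q+\Lambda\gamma(2t-t^2-\gamma/2)\\&+\bigl[(\alpha-1)\lambda-\gamma\Lambda\bigr]\sigma(y)+R,\end{aligned}$$
where
$$P=t^2-2t(\alpha s+\gamma)+\alpha s^2+\gamma,\qquad Q=\alpha(t^2-\alpha s^2-\gamma)+\alpha^2s^2-(t-\gamma)^2,$$
$$R=2(\alpha-1)e^\top w-2\alpha\gamma e^\top c+\gamma(2w-\gamma c)^\top(e-e').$$

For (b), take $\gamma=0$ and $\alpha=h/s$. Then $P=(t-h)^2-h(h-s)$ and $Q=(\alpha-1)t^2$, so
$$\alpha\omega P+\nu Q\ge-\zeta h^2(h-s).$$
If $t\ge2h$, both $P$ and $Q$ are nonnegative. Divide by $h^2$.

The coefficients in (c) satisfy $\alpha s+\gamma=h$ and $\alpha s^2+\gamma=h^2$. These equations give the stated forms of $P$ and $Q$. They also give $\alpha^2s^2=(h-\gamma)^2$ and $\alpha^2s^3=(h-\gamma)(h^2-\gamma)$, from which (3.3) follows. ∎

### 3.2. The restart inequality

We bound $E$ by a function of the distance from $\bar x$. The bound holds near the endpoint, and Lemma 3.1 carries it backward along the sequence.

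**Theorem 3.2 (Restart inequality).** *Let $x'$ be an endpoint of a DCA sequence starting at $x_0$. Let $\bar x\in B_r$, and suppose $S(\bar x),S(x')\le\tau$. Then*
$$q(\bar x)-q(x_0)\le\tfrac92\Lambda_+\,d(x_0)^2+12\tau\,d(x_0).$$
*In particular, if $\tau=0$ and $K(x_0)>0$, then $\lambda(x')-\lambda(\bar x)\ge K(x_0)/9$.*

*Proof.* We may assume $E(x_0)>0$. Then $\bar E:=E(x')>0$ and $c\ne0$. Dividing all points and $b,r,\tau$ by $\|c\|$ preserves the multipliers and the claim, so assume $\|c\|=1$. Let $s'\le1$ be the value of $d$ at the original point $x'$. By (2.2),
$$0<\bar E\le\Lambda/4+\tau s',\qquad\text{and hence}\qquad\Lambda\ge-4\tau .$$

For $0<s\le1/3$, define
$$\phi(s)=\frac{\Lambda_+}{2}\bigl(3-2s+15(1-s)^2\bigr)+\frac{24\tau(1-s)^2}{s},\qquad\Phi(s)=\tfrac12s^2\phi(s).$$
Set $\Phi(0)=0$, and set $\Phi(s)=\Phi(1/3)=\Lambda_+/4+16\tau/9$ for $s>1/3$. The function $\Phi$ is continuous and nondecreasing, and
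$$\Phi(s)\le\tfrac92\Lambda_+s^2+12\tau s,\qquad \phi(s)\ge\tfrac92\Lambda_++10\tau/s .\tag{3.4}$$
It suffices to prove $E(x_0)\le\Phi(d(x_0))$.

If the original $x'$ lies on the sphere, then $s'=1$ and $\bar E\le\Phi(1/3)$. Otherwise $\Lambda\le0$, and $0<\bar E\le\tau s'<\Phi(s')$. In both cases, some iterate $x_T$ equal or close to $x'$ satisfies
$$E(x_T)\le\bar E\le\Phi(d(x_T)).$$

If the bound fails at $x_0$, there is therefore a step $x\mapsto y$ with
$$E(x)>\Phi(s),\qquad E(x)\le E(y)\le\min\{\Phi(t),\bar E\}.$$
Monotonicity of $\Phi$ gives $0<s<h:=\min\{t,1/3\}$. We derive a contradiction in three steps.

*Step 1: $t<2/3$.* Otherwise apply Lemma 3.1(b) with $t/2$ in place of $h$. Since $s\le1/3$,
$$K(x)\le\frac{8\bar E}{t^2}+\frac{4\tau}{s}\le\frac92\Lambda_++18\tau+\frac{4\tau}s\le\frac92\Lambda_++\frac{10\tau}{s}.$$
This contradicts $K(x)>\phi(s)$. Thus $t<2/3$, and in particular $t\le2h$.

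*Step 2: $\sigma(y)=0$ and $\alpha\omega\ge\nu'$,* with $\alpha$ as in Lemma 3.1(c). Part (b) gives
$$\zeta(h-s)>\phi(s)-\phi(h)-4\tau\Xi\ge11\Lambda_+(h-s).$$
So $\zeta>11\Lambda_+\ge0$ and $\sigma(y)=0$. Also $\alpha\ge1$.

If $h=1/3$, then $\alpha s\ge2/9$, and $\alpha\omega-\nu\ge\alpha s\zeta\ge\Lambda_+$. If $h=t$, then $\alpha-1\ge(t-s)/(2s)$, and part (a) gives
$$K(x)\le\frac{\omega(t-s)}s+\frac{\omega-\nu}2+\frac\tau s\le2(\alpha\omega-\nu)+\frac\tau s .$$
By (3.4), again $\alpha\omega-\nu\ge\Lambda_+$.

*Step 3: the contradiction.* By Step 2, the first three terms on the right side of Lemma 3.1(c) are nonnegative. Considering the two signs of $\Lambda$ separately, we have
$$\Lambda\gamma(2t-t^2-\gamma/2)\ge\Lambda_+\gamma(2h-h^2-\gamma/2)-8\tau\gamma t .$$
Since $s<h\le1/3$ and $t\le2h$,
$$(\alpha-1)t\le2h^2\Xi,\qquad \gamma\le\alpha\gamma=\frac{h(1-h)}{(1-s)^2}\,h^2\Xi\le\tfrac12h^2\Xi,\qquad\gamma\le\tfrac19 .$$
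Hence
$$|R|+8\tau\gamma t\le\bigl(4+1+\tfrac{13}9+\tfrac83\bigr)\tau h^2\Xi\le10\tau h^2\Xi .$$
Use (3.3) and divide by $h^2(1-h)^2\ge\frac49h^2$. This gives
$$\frac{2E(y)-\frac12\Lambda_+h^2(3-2h)}{h^2(1-h)^2}\ge\frac{2E(x)-\frac12\Lambda_+s^2(3-2s)}{s^2(1-s)^2}-24\tau\Xi>\frac{15}2\Lambda_++\frac{24\tau}{h}.$$
Thus $E(y)>\Phi(h)=\Phi(t)$, a contradiction. ∎

**Remark 3.3.** Descent alone implies no such inequality. Take $r=1$, $b=0$, and $A=\operatorname{diag}(-2,-1-\epsilon^2,-1)$. Let $\bar x=(0,0,1)$ and $x_0=(\epsilon,0,\sqrt{1-\epsilon^2})$, so that $K(x_0)\to1$ as $\epsilon\to0$. The stationary point $(0,1,0)$ has the same objective value as $x_0$, yet its multiplier exceeds $\lambda(\bar x)$ by only $\epsilon^2$.

### 3.3. The optimal constant

**Theorem 3.4 (Sharp restart inequality).** *Let $\rho\ge5M$, let $\bar x$ be stationary, and let $x'$ be a cluster point of the DCA sequence starting at $x_0$. If $q(x_0)<q(\bar x)$, then*
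$$\lambda(x')-\lambda(\bar x)\ge K(x_0)/3 .$$

The proof, given in Appendix A, follows the same backward argument. It retains the term $z^\top Cz$, which allows the bound to be carried over the whole distance from $x'$ to $\bar x$.

**Proposition 3.5 (Optimality of one third).** *Let $r=1$, $A=\operatorname{diag}(-3,-2)$, and $\rho>0$. There are choices of $b$, a stationary $\bar x$, and a lower point $x_0$ for which the DCA limit has $\Lambda/K(x_0)$ arbitrarily close to $1/3$.*

*Proof.* Take $b=(\cos^3\epsilon,-\sin^3\epsilon)$ with small $\epsilon>0$, and put $f(\varphi)=q(\cos\varphi,\sin\varphi)$. Then
$$f'(\varphi)=\sin\varphi\cos\varphi-\cos^3\epsilon\,\sin\varphi-\sin^3\epsilon\,\cos\varphi$$
has a double zero at $\epsilon$. As $\epsilon\to0$,
$$\epsilon^{-3}f'(\epsilon\xi)\to-\tfrac12(\xi-1)^2(\xi+2)$$
locally uniformly for $\xi\in\mathbb C$. By Hurwitz's theorem, $f'$ has a simple real zero $\varphi_0\sim-2\epsilon$ and is negative on $(\varphi_0,\epsilon)$. Moreover, $f''(\varphi_0)\sim-\frac92\epsilon^2$.

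Let $\bar x$ and $x'$ have angles $\varphi_0$ and $\epsilon$. The first stationarity equation gives the multiplier $3-\cos^3\epsilon/\cos\varphi$ at these points. Both multipliers are positive, and $\Lambda\sim\frac32\epsilon^2$.

On the arc between the two points, $\|Cx-b\|$ is close to $\rho+2$. Thus DCA acts on angles by $\varphi\mapsto\arg(Cx-b)$. This map has derivative close to one, fixes both ends of the arc, and moves the other points in the direction of $-f'>0$. Every sequence starting inside the arc therefore converges to $x'$. Finally, $K(x_0)\to-f''(\varphi_0)$ as $x_0\to\bar x$ along the arc. ∎

## 4. Correction Counts and Complexity

### 4.1. Post-convergence restarts

A restart from a nonglobal stationary point $\bar x$ has *quality* $\theta>0$ if $K(x_0)\ge\theta\chi(\bar x)$. For example, any unit vector with $-v^\top Bv\ge\chi(\bar x)/2$ gives quality $4/27$ through (2.4).

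**Corollary 4.1 (Logarithmic restart count).** *Let $0<\delta<M$. Suppose each DCA run is continued to a cluster point and each restart has quality $\theta$. After at most*
$$\lceil9\theta^{-1}\log(M/\delta)\rceil$$
*restarts, the method reaches a stationary point with $\chi\le\delta$ and $q-q^\star\le2r^2\delta$. For $\theta\le1/4$, some instances and restarts of quality $\theta$ require at least $(4\theta)^{-1}\log(M/\delta)$ restarts to reach $\chi\le\delta$.*

*Proof.* Theorem 3.2 gives $\chi(x')\le(1-\theta/9)\chi(\bar x)$. The upper bound follows from $\chi\le M$ and (2.1).

For the lower bound, take $n$ large, $b=0$, and
$$A=\operatorname{diag}(\chi_0-M,\dots,\chi_{n-2}-M,-M),\qquad\chi_i=M(1-2\theta)^i\ge Me^{-4\theta i}.$$
The first $n-1$ coordinate vectors, scaled by $r$, are stationary with defects $\chi_i$. Restarting from each of them at the next has quality $\theta$. ∎

### 4.2. Amplification of short corrections

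The corrections (2.4) can be so short that the residual term in Theorem 3.2 exceeds their decrease. When the defect is small, DCA first lengthens the chord while keeping most of its curvature. The theorem can then be applied at a later iterate.

Put $\widetilde K(x)=K(x)-2\tau/d(x)$.

**Lemma 4.2 (Short corrections).** *Let $x'$ be a term of a DCA sequence starting at $x_0$, and suppose $S(\bar x),S(x')\le\tau$. Let $\bar\chi,K_0>0$ satisfy*
$$\chi(\bar x)\le\bar\chi\le\min\{\rho,\bar L\},\qquad d(x_0)\ge2\tau/\bar\chi,$$
$$\widetilde K(x_0)\ge K_0,\qquad1056\,\tau\sqrt{\bar\chi\bar L}\le K_0^2r .$$
*Then $\Lambda\ge K_0/36$.*

*Proof.* We use the lifted notation of Section 3. Set
$$\Gamma=2\sqrt{\bar\chi\bar L}/r,\qquad s_*=88\tau/K_0,$$
so that $6\Gamma s_*\le K_0$. By descent and (3.2), every iterate satisfies
$$4\tau^2/\bar\chi\le2E(x_0)\le2E(x)\le\bar\chi s^2+2\tau s .$$
Hence $\tau\le\bar\chi s$.

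Consider a step with $\widetilde K(x)>0$ and $\zeta>0$. By (3.2), $u^\top Bu<0$. Since $(B+\bar\chi I)(\bar LI-B)\succeq0$, it follows that $\|Bu\|^2\le\bar\chi\bar Ls^2$. Taking norms in $\omega y=\nu x-Bu-e$, with $\|y\|=r$, gives $\zeta\le\Gamma$.

In the same step, $\omega>\nu$ shows that $y$ is the projection of $(Cx-b)/\nu=\bar x+(Cu-e)/\nu$. Nonexpansiveness and $\|C\|_2\le\nu+\bar\chi$ give
$$t\le(1+2\bar\chi/\nu)s\le3s .$$

Let $j$ be the first index with $d(x_j)\ge s_*$ or $x_j=x'$. We claim that
$$\widetilde K(x_k)\ge K_0-\Gamma\min\{d(x_k),3s_*\}\ge K_0/2\qquad(k\le j).$$
This holds for $k=0$. Consider a step from a point satisfying the claim with $s<s_*$.

- If $t\le s$, descent gives $t^2\widetilde K(y)\ge s^2\widetilde K(x)$. The claim follows because $s^2(K_0-\Gamma s)$ increases on $[0,s_*]$.
- If $t>s$, Lemma 3.1(b) with $h=t$ gives $\widetilde K(y)\ge\widetilde K(x)-\zeta(t-s)$. Either $\zeta\le0$, or $\zeta\le\Gamma$ and $t\le3s$. Both cases give the claim.

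Suppose $x_j=x'$. Then (2.2) and $\widetilde K(x_j)>0$ force $\Lambda>0$. Thus the original $x'$ lies on the sphere, and (2.2) gives $\Lambda\ge2\widetilde K(x_j)\ge K_0$.

Otherwise apply Theorem 3.2 to the sequence starting at $x_j$:
$$9\Lambda_+\ge\widetilde K(x_j)-22\tau/d(x_j)\ge K_0/4 .\qquad∎$$

### 4.3. The number of DCA steps

The other warm-start estimate of [7], namely $O(\delta_m^{-3})$ DCA steps in stage $m$, cannot be improved.

**Proposition 4.3 (The cubic step bound is attained).** *Let $r=M=\rho_{\min}=\delta_0=1$ and $\beta=1/2$. For every $m\ge1$ there are an instance and an initial point for which stage $m$ takes at least $18432\,\delta_m^{-3}$ DCA steps, for every Lanczos starting vector.*

*Proof.* Write $\delta=\delta_m$, $\ell=(96/\delta)^2$, and $\epsilon=\delta^3/36864$. Take $b=0$ and
$$A=I-C,\qquad C=\operatorname{diag}(2e^{-i\epsilon})_{i=0}^{\ell}.$$
Then $\bar L=2$, $\ell\epsilon=\delta/4$, and $\epsilon\sqrt\ell=2\tau_\delta$. All stages use $\rho=1$, since the method keeps $\rho$ between $\rho_{\min}$ and $\max\{\rho_{\min},M\}$.

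Every unit vector has defect at most $\delta/2$, so no correction occurs through stage $m$. Since $C\succeq I$, a DCA step on the sphere is $x\mapsto Cx/\|Cx\|$.

Start with squared coordinates $2^{-\ell}\binom\ell i$. After $k$ steps, the squared coordinates form the law of a binomial variable $X$ with $\ell$ trials and odds $e^{-2k\epsilon}$. Moreover,
$$S(x_k)^2=\operatorname{Var}(2e^{-\epsilon X}).$$
For $k\le1/(2\epsilon)$, the standard deviation of $X$ lies between $0.44\sqrt\ell$ and $\frac12\sqrt\ell$. On $[0,\ell]$, the slopes of $i\mapsto2e^{-i\epsilon}$ have modulus between $1.5\epsilon$ and $2\epsilon$. Writing a variance as half the mean squared difference of two independent copies, we obtain
$$\tau_\delta<S(x_k)\le2\tau_\delta<\tau_{\delta_{m-1}} .$$
The earlier stages therefore end at the initial point, and stage $m$ lasts at least $1/(2\epsilon)$ steps. ∎

### 4.4. Main results

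Let $N_{E,m}$ be the number of corrections in stage $m$.

**Theorem 4.4 (Correction counts for certificate-coupled DCA).** *On $\Omega_\infty$, the following hold for every initial point.*

1. *Consider the unmodified method. If $m\ge1$ and $2\delta_{m-1}\le\min\{\rho_{\min},10^{-5}\bar L\}$, then the multiplier increases by at least $\delta_m/384$ between consecutive locks of stage $m$, and*
$$N_{E,m}\le432/\beta .$$
*The total number of corrections through stage $m$ is therefore $O(\log(1/\delta_m))$ as $m\to\infty$, with constants depending only on $\beta,\delta_0,\rho_{\min},\bar L$.*

2. *Suppose the lock threshold is lowered to $\tau_\delta/18$. Then every correction is followed by a multiplier increase of at least $4\kappa/243\ge\delta/81$, and*
$$N_{E,m}\le92/\beta\qquad\text{for all }m\ge1 .$$
*A stage with $\delta\le M$ and an arbitrary input makes at most $1+81M/\delta$ corrections. If it uses one Ritz vector throughout, it makes at most $1+61\log(4M/(3\delta))$.*

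*Proof.* Let $m\ge1$. Apply Lemma 2.1 to the output of stage $m-1$ and the first lock of stage $m$. By (2.3), the multiplier falls by at most $\delta_{m-1}/8$. The first lock thus has $\chi<\frac98\delta_{m-1}$.

Now let $\bar x$ be a corrected lock, let $x_0=\bar x+u$ be its correction, and let $x'$ be the next lock. Write $\delta$ for the tolerance and $\tau$ for the threshold in use. In the original coordinates,
$$E(x_0)\ge-\tfrac12u^\top Bu-\tau\|u\|,\qquad\|u\|\le d(x_0)\le\sqrt2\|u\|.\tag{4.1}$$

For item 1, the two alternatives in (2.4) give
$$E(x_0)-\tau d(x_0)\ge\min\Bigl\{\frac38-\frac{1+\sqrt2}{9},\ \frac29-\frac{1+\sqrt2}{27}\Bigr\}\delta\|u\|^2\ge\frac{3\delta}{32}\|u\|^2 .$$
Hence $\widetilde K(x_0)\ge K_0:=3\delta/32$. Set $\bar\chi=2\delta_{m-1}$. Then $d(x_0)\ge9\tau/\delta\ge2\tau/\bar\chi$, and
$$1056\,\tau\sqrt{\bar\chi\bar L}\le\tfrac{11}{4}\,10^{-5/2}\delta^2r\le K_0^2r .$$
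Lemma 4.2 gives $\Lambda\ge\delta/384$ whenever $\chi(\bar x)\le\bar\chi$. This condition holds at the first lock, and by induction at all later locks of the stage.

Every corrected lock has $\chi\ge3\delta/4$. Therefore
$$(N_{E,m}-1)\frac{\delta}{384}\le\frac{9\delta}{8\beta}-\frac{3\delta}4,$$
which gives $N_{E,m}\le432/\beta$. In the finitely many earlier stages, each correction lowers $q$ by at least $\delta\alpha_\delta^2r^2/9$ [7, Section 5]. The oscillation of $q$ on $B_r$ is at most $2\bar Lr^2$, so these stages contribute a constant of the stated form.

For item 2, (2.4) gives $18\tau\le\frac4{27}\kappa\|u\|$. Theorem 3.2 and (4.1) yield
$$9\Lambda_+\|u\|^2\ge\tfrac8{27}\kappa\|u\|^2-(1+12\sqrt2)\tau\|u\|\ge\tfrac4{27}\kappa\|u\|^2 .$$
Thus $\Lambda\ge4\kappa/243\ge\delta/81$. The first two counts follow as above, with initial defect at most $\frac98\delta_{m-1}$ and $M$, respectively.

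If $v$ is fixed, then $\kappa=-v^\top Av-\lambda$ decreases by $\Lambda$ from one lock to the next. It therefore contracts by a factor of at most $1-4/243$. Since $3\delta/4\le\kappa\le M$ at every corrected lock, the last count follows. ∎

## 5. Discussion and Conclusions

A negative-curvature restart raises the multiplier at the end of the next DCA run by a universal fraction of the curvature used. This gives logarithmic correction counts for both post-convergence restarts and the certificate-coupled method. By Proposition 4.3, the polynomial worst-case cost of the latter comes from the DCA steps needed to reach a lock.

Two questions remain open. We do not know whether the constant $1/3$ holds for every admissible $\rho$; the best uniform constant lies in $[1/9,1/3]$. Also, the lower bound in Corollary 4.1 uses adversarial restart directions, and Ritz vectors from a random start may need fewer corrections. The numerical constants in Theorem 4.4 have not been optimized.

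## Appendix A. Proof of the Sharp Restart Inequality

We use the notation of Section 3 with $\tau=0$. Since $E(x')>0$, (2.2) gives $\Lambda>0$, so the original $x'$ lies on the sphere.

Suppose, for a contradiction, that $K(x_0)>3\Lambda$. By (3.2), $K(x_0)\le M-\lambda$. Hence $\Lambda<M/3$ and $\lambda'\le M$. The assumption $\rho\ge5M$ now gives
$$\nu\ge15\Lambda,\qquad C\succeq(\rho-M)I\succeq\tfrac23\nu'I .\tag{A.1}$$
Rescale lengths so that $\|c\|=1$, and multiply $A,b,\rho$ by a common factor so that $\Lambda=2$. Then $E(x')=1/2$.

### A.1. Reduction to one step

Choose $\vartheta\in(3,7/2]$ with $3+\vartheta<K(x_0)$, and set
$$\phi(s)=3-2s+\vartheta(1-s)^2,\qquad F(s)=\tfrac12s^2\phi(s).$$
We have
$$2F(s)-1=(1-s)^2(\vartheta s^2-2s-1),\qquad F'(s)=s(1-s)(3+\vartheta-2\vartheta s).$$
So there is $s_1<1$ such that $F$ increases from $0$ to $1/2$ on $[0,s_1]$, and $F\ge1/2$ on $[s_1,1]$.

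The bound $E\le F(\min\{d,s_1\})$ fails at $x_0$ and holds at iterates near $x'$. Choose a step $x\mapsto y$ for which it fails at $x$ and holds at $y$. Descent gives $0<s<\min\{t,s_1\}$. With $h=\min\{t,1\}$,
$$K(x)>\phi(s),\qquad2E(y)/h^2\le\phi(h).\tag{A.2}$$

### A.2. Estimates for the step

Put $a=1-s$, $a'=1-h$, and
$$\zeta_0=\frac{\phi(s)-\phi(h)}{h-s}=2+\vartheta(a+a').$$
Lemma 3.1(b) and (A.2) give
$$\frac{Z+\mu\sigma(x)}{s^2}\le\zeta(h-s)+\phi(h)-K(x).\tag{A.3}$$
Thus $\zeta>\zeta_0$, which implies $\mu>\lambda$ and $\sigma(y)=0$. Lemma 3.1(a) reads
$$\frac{\omega(t-s)}s=K(x)-\frac{\zeta s}2+\frac{Z+(\mu+\lambda)\sigma(x)}{2s^2}.\tag{A.4}$$
Bound the last term by (A.3), and use $\omega=\nu+\zeta s$ and $t\ge h$. This yields
$$\begin{aligned}\frac{\nu(a-a')}{s}&\le\phi(h)-\frac{\zeta_0s}2\\&=a+2a'-\frac\vartheta2(a+a')+\vartheta a'^2+\frac\vartheta2a(a+a')\le2\vartheta a^2,\end{aligned}\tag{A.5}$$
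where the last step uses $a'\le a$ and $\vartheta\ge3$.

Since $\nu\ge30$, (A.5) gives $a'/a\ge1-a/2$. Hence $a'>0$, so $h=t<1$. Also $a'^2\ge a^2s$.

Let $\eta=\omega t/s$ and $\xi=(a-a')/a'$. By (A.4),
$$\eta-\nu'\ge\phi(s)+\frac{\zeta_0s}2-2=a+\vartheta\Bigl(a^2+\frac{(1-a)(a+a')}2\Bigr)\ge(1+\vartheta)a' .$$
By (A.5) and $\nu'/\nu\le16/15$,
$$\nu'\xi\le\tfrac{32}{15}\vartheta a'\le\tfrac53(1+\vartheta)a' .$$
Combining the last two displays gives
$$\eta-\nu'\ge\tfrac35\nu'\xi\ge0 .\tag{A.6}$$

### A.3. Conclusion

Apply Lemma 3.1(c) with $h=t$. By (3.3), it becomes
$$2\bigl(E(y)-F(t)\bigr)=2\alpha^2\bigl(E(x)-F(s)\bigr)+G .$$
In view of (A.2), we must have $G<0$.

Set $f_1=w/t-u/s$ and $f_2=w/t-c$. Since $\alpha s=ta'/a$ and $\gamma=\alpha s\xi$,
$$z=\alpha s(f_1+\xi f_2),\qquad\alpha^2Z=(\alpha s)^2\eta\|f_1\|^2,$$
$$2\gamma(\alpha\omega-\nu')(t-c^\top w)=(\alpha s)^2\xi(\eta-\nu'-\nu'\xi)\|f_2\|^2 .$$
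Using (A.1) and (A.6), we obtain
$$\frac{G}{(\alpha s)^2\nu'}\ge\frac23\|f_1+\xi f_2\|^2+\|f_1\|^2-\frac25\xi^2\|f_2\|^2=\frac53\Bigl\|f_1+\frac25\xi f_2\Bigr\|^2\ge0 .$$
This contradiction proves Theorem 3.4. ∎
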